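# Hidden Switching in Cost-aware Demand Forecasts for Disaster Response: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relief agency that requests resources ahead of demand relies on sampled forecasts of future demands. Zhang, Zhao, Fang, and Chen train their forecaster on a likelihood term plus a cost-aware distance between sampled and observed sequences. We ask which demand process this objective selects, and answer the question for high demand volumes. The expected objective reduces to an explicit convex program with a sharp threshold in the likelihood weight. Above the threshold, the cost-aware term has asymptotically no effect. Below it, every near-optimal model copies the true process until a random time and then switches to a second mode, which omits any resource that appears in fewer than half of the demands, however important. For steady demand the switching time is exponential, with an explicit rate. The switch needs only three hidden units and can be invisible in per-event likelihood. We also prove a finite-volume bound for general demand processes, derive the resulting requests, and give a replacement loss with a regret guarantee.

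## 1. Introduction

Relief supplies take time to reach a disaster area, and new demands arrive while they are in transit. Zhang et al. (2023) therefore propose to request resources proactively. Their neural temporal point process, CNM-TPP, samples future demand sequences, which we call *rollouts*. A knapsack model then chooses the shipment that minimizes deprivation cost on these rollouts.

CNM-TPP is trained on the objective $\mathrm{CSD}+\gamma\,\mathrm{NLL}$. Here NLL is the negative log likelihood of $L$ observed demands. The cost-aware sequence distance (CSD) starts a rollout at a random point of the data and compares it with the observed continuation, weighting errors by resource importance. Its purpose is to improve the forecasts of important resources.

What process does this objective teach the model to generate? One might expect a mildly distorted copy of the truth. Indeed, for rollouts of $n$ events, a well-trained model has excess log loss $O(n/(\gamma L))$ per event, which suggests that $\gamma L\gg n$ is safe.

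We show that this expectation is wrong. A model can occasionally emit an interarrival time that real data almost never produce. On reading that signal back, it knows that it is generating a rollout. From then on it can minimize CSD at no further cost in likelihood. Our main theorem shows that the behavior of this construction is forced: *every* near-optimal model generates asymptotically the same faithful-then-switched demands. For steady demand, switching occurs exactly when

$$\lim \frac{\gamma L}{n^2}<\frac{\kappa}{2},$$

where $\kappa$ is an explicit function of the demand distribution and the importance scores. The safe likelihood weight is thus larger by a factor of order $n$ than the per-event calculation suggests.

## 2. Related Work

### 2.1. Sequence-level Training Objectives

Likelihood has been combined with losses on sampled sequences for point processes (Yan et al. 2018) and for text (Paulus et al. 2018). A squared error on a single sample is not a proper scoring rule, because it penalizes spread (see Gneiting and Raftery 2007). Huszár (2015) shows that scheduled sampling is inconsistent. Brolly (2026) shows that pointwise trajectory losses favor degenerate forecasts at long lead times. That observation accounts for the marks our models emit after switching.

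### 2.2. Likelihood Regularization and Compounding Error

For a single distribution, optimizing a linear criterion against the divergence $\mathrm{KL}(P\|Q)$ is well understood. The optimizer $Q$ may put mass outside the support of $P$ (Honda and Takemura 2010, GX-Chen et al. 2025). This is the closest precedent for our signal.

It is also known that small one-step errors can coexist with large rollout errors (Ross and Bagnell 2010, Braverman et al. 2020, Green et al. 2026). We borrow the idea of a rarely entered absorbing mode from this literature. Foster et al. (2024) and Rohatgi et al. (2025) analyze rollout error under pure likelihood training.

These studies leave two gaps. First, the single-distribution solution does not cover CSD. Its windows overlap, so each conditional distribution must serve real histories and rollouts of every age. Second, compounding-error examples show that bad models exist, but not that an objective selects them. To our knowledge, neither the threshold nor the selected process has been determined before.

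## 3. Problem Formulation

There are $K$ resource types with importance scores $c_k>1$. Put $C=\sum_k\log c_k$ and $\|a\|^2=\sum_k a_k^2\log c_k$, and let $|\cdot|$ be the Euclidean norm. Demand $r$ has an interarrival gap $\tau_r>0$, a time $t_r=\tau_1+\dots+\tau_r$, and a mark $a_r\in\mathbb Z_+^K$ listing the requested quantities. The first $r$ demands form the history $H_r$.

A *model* draws the next gap and mark independently given the history. The gap has a density. The mark is drawn type by type, and the mean $\lambda_{r,k}$ of type $k$ may depend on the history and the earlier types. Each coordinate is Bernoulli in the *binary case* and Poisson in the *count case*, the two variants of CNM-TPP. Fix one case and let $\mathcal Q$ be the class of all such models.

The true law $P$ of the $L$ demands has conditional densities $p_r$, with $\mathbb E[\tau_r^2+|a_r|^2+|\log p_r|]<\infty$. A window $R=\{I+1,\dots,I+l\}\subseteq\{1,\dots,L\}$ is drawn independently of the data. Conditioning on $H_I$ always includes conditioning on the window. The rollout $(\tilde t_r,\tilde a_r)_{r\in R}$ of a model $Q$ continues the real history $H_I$ with fresh randomness. Up to a constant, the expected training objective is

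$$J(Q)=\underbrace{\mathbb E\sum_{r\in R}\Big[C(t_r-\tilde t_r)^2+\|a_r-\tilde a_r\|^2\Big]}_{\mathrm{CSD}(Q)}+\gamma\,\mathrm{KL}(P\|Q),\qquad\gamma>0. \tag{1}$$

We fix the number of observed demands, so the likelihood has no terminal survival term. We also leave out the optional renormalization that excludes empty marks.

Let $m_r=\mathbb E a_r$ and $v_r=\mathbb E\|a_r-m_r\|^2$. A mark drawn with means $\lambda$ has expected squared distance from $m_r$ equal to

$$f_r(\lambda)=\sum_k\big[(\lambda_k-m_{r,k})^2+\mathrm{var}(\lambda_k)\big]\log c_k,$$

where $\mathrm{var}(\lambda)$ is $\lambda(1-\lambda)$ in the binary case and $\lambda$ in the count case. This function is minimized at

$$m^\circ_{r,k}=\mathbf 1\{m_{r,k}>\tfrac12\}\ \ \text{(binary)},\qquad m^\circ_{r,k}=(m_{r,k}-\tfrac12)_+\ \ \text{(count)}.$$

A *minority type*, meaning one with $m_{r,k}<1/2$, has $m^\circ_{r,k}=0$ regardless of $c_k$. Put $v_r^\circ=f_r(m_r^\circ)$ and $\kappa_r=v_r-v_r^\circ$. In the binary case,

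$$\kappa_r=\sum_k\min(m_{r,k},1-m_{r,k})\,|1-2m_{r,k}|\log c_k. \tag{2}$$

**Example 1.** In the Henan flood data of Zhang et al. (2023), the three kits appear in 328, 666, and 194 of 860 demands, and $c=(2,4,2)$. These frequencies give $m^\circ=(0,1,0)$ and $\kappa\approx0.32$.

We consider a sequence of problems indexed by a volume $n\to\infty$. The number of types and the importance scores are fixed. Everything else, including $P$, $L$, $\gamma$, and the window distribution, may depend on $n$.

**Assumption 1.**

1. $P\in\mathcal Q$, $l\le n$, and $\mathbb E|a_r|^2$ is uniformly bounded. The means $m_{r,k}$ lie in a fixed compact subset of $(0,1)\setminus\{1/2\}$ in the binary case, or of $(0,\infty)$ in the count case.
2. $\mathbb E\sum_{r\in R}\big[\mathrm{Var}(t_r\mid H_I)+\|\mathbb E[a_r\mid H_I]-m_r\|^2\big]=o(n)$.
3. Let $X_r=(a_r-m_r,\ \|a_r-m_r\|^2-v_r)$. There is a sequence $\delta_n\to0$ such that, for every window, with probability at least $1-\delta_n$,

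$$|X_{I+1}+\dots+X_r|\le\delta_n n\quad\text{for all }r\in R. \tag{3}$$

Conditions 2 and 3 are laws of large numbers, and they permit dependence and non-stationarity. For example, they hold for independent events with drifting mark means and gap variances $O(n^{-2})$. This is the natural scale when about $n$ demands arrive per unit of time.

**Definition 1 (Trained Model).** A sequence of models $Q\in\mathcal Q$ is *trained* if $J(Q)\le\inf_{\mathcal Q}J+o(n)$.

Our problem is to describe the rollouts of all trained models.

## 4. Solution Method

We proceed in three steps. First, we construct the switch. Second, we show that it describes every trained model. Third, we solve the resulting convex program for steady demand.

### 4.1. The Hidden Switch

For $y\in[0,\infty)^L$ and $r>I$, define

$$\pi_r(y)=\exp\Big(-\sum_{s=I+1}^{r-1}y_s\Big).$$

Take a model $Q$ and, for $s<r$, admissible vectors of mark means $\mu_{s,r}$ that depend only on $H_{s-1}$. Put $g_{s,r}=\mathbb E_Q[\tau_r\mid H_{s-1}]$ for $s\le r$. Given the window, draw an index $S>I$, possibly infinite, independently of everything else and with $\Pr(S\ge r)=\pi_r(y)$.

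The *switched rollout* changes a rollout of $Q$ in two ways. For $r\ge S$ its gap is $g_{S,r}$. For $r>S$ its mark coordinates are drawn independently with means $\mu_{S,r}$.

**Lemma 1.** *Suppose $J(Q)<\infty$, and let $\mathrm{CSD}'<\infty$ be the expected distance of the switched rollout. Then*

$$\inf_{\mathcal Q}J\le \mathrm{CSD}'+\gamma\,\mathrm{KL}(P\|Q)+\gamma\sum_s y_s .$$

*Moreover, the time part of $\mathrm{CSD}'$ is at most that of $\mathrm{CSD}(Q)$.*

*Proof.* See Appendix A.

The lemma already gives a bound that needs neither Assumption 1 nor a limit.

**Theorem 1.** *Let $\mathcal K$ be a set of types with $\mathbb E[a_{r,k}\mid H_{r-1}]\le\bar m_k<1/2$ for all $r$, and put $b_k=(1-2\bar m_k)\log c_k$. If $Q\in\mathcal Q$ and $J(Q)\le\inf_{\mathcal Q}J+\varepsilon$, then*

$$\mathbb E\sum_{r\in R}(r-I-1)\sum_{k\in\mathcal K}b_k\tilde a_{r,k}\le L(\sqrt\gamma+\sqrt\varepsilon)^2. \tag{4}$$

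*In the binary case, the expected number of rollout demands for a type $k\in\mathcal K$ is at most $1+(\sqrt\gamma+\sqrt\varepsilon)\sqrt{2L/b_k}$, whatever the window length.*

*Proof.* Set $\mu_{s,r,k}=0$ for $k\in\mathcal K$. For the other types, set $\mu_{s,r,k}=\mathbb E_Q[a_{r,k}\mid H_{s-1}]$ where this is finite and zero elsewhere. For those types, switching preserves the conditional mean and does not increase the conditional second moment. Their loss therefore does not increase.

For $k\in\mathcal K$, replacing the integer $\tilde a_{r,k}$ by zero saves

$$\tilde a_{r,k}^2-2\tilde a_{r,k}\mathbb E[a_{r,k}\mid H_I]\ge(1-2\bar m_k)\tilde a_{r,k}$$

in expected squared error. Apply Lemma 1 with $y_s=z>0$ and all other coordinates zero. Then

$$\Gamma_s:=\mathbb E\Big[\mathbf 1\{I<s\}\sum_{r\in R,\,r>s}\ \sum_{k\in\mathcal K}b_k\tilde a_{r,k}\Big]\le\frac{\gamma z+\varepsilon}{1-e^{-z}}\le(\gamma z+\varepsilon)\Big(1+\frac1z\Big).$$

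The infimum over $z$ is $(\sqrt\gamma+\sqrt\varepsilon)^2$. Summing over $s$ gives (4).

In the binary case, the number $N$ of type $k$ demands satisfies $N(N-1)/2\le\sum_{r\in R}(r-I-1)\tilde a_{r,k}$. Jensen's inequality gives the last claim. ∎

### 4.2. Characterization of Trained Models

Define the convex function

$$\Phi(y)=\mathbb E\sum_{r\in R}\kappa_r\pi_r(y)+\gamma\sum_{s=1}^L y_s,\qquad y\in[0,\infty)^L. \tag{5}$$

The first term is the distance paid for remaining faithful. The second is the likelihood paid for switching.

Given the window and $r\in R$, let $P_r$ be the true law of the first $r-1$ events. Let $Q_r$ be their law when the first $I$ events are real and the rest are generated by $Q$. We write $\|\cdot\|_1$ for the total variation norm of a signed measure.

**Theorem 2.** *Under Assumption 1,*

$$\inf_{\mathcal Q}J=J(P)-\Phi(0)+\min\Phi+o(n).$$

*Let $Q$ be trained and let $\Phi(y)\le\min\Phi+o(n)$. Let $\sigma$ be the first index at which the rollout's marks violate (3), with $\sigma=\infty$ if there is none. Then*

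$$\mathbb E\sum_{r\in R}\big\|Q_r(\,\cdot\cap\{\sigma\ge r\})-\pi_r(y)P_r\big\|_1=o(n), \tag{6}$$

$$\mathbb E\sum_{r\in R,\,r>\sigma}|\lambda_r-m_r^\circ|^2=o(n), \tag{7}$$

$$\mathbb E\sum_{r\in R}\big(\tilde t_r-\mathbb E[t_r\mid H_I]\big)^2=o(n). \tag{8}$$

*Proof.* See Appendix B.

By (6), the rollout before $\sigma$ is asymptotically an exact copy of the true process, with no tilt toward important resources. The switch has survival function $\pi_r(y)$, regardless of the demands seen so far. By (7), the marks after the switch have means $m_r^\circ$.

**Corollary 1.** *Under Assumption 1, let $Q$ be trained and put*

$$\gamma_c=\max_s\ \mathbb E\Big[\mathbf 1\{I<s\}\sum_{r\in R,\,r>s}\kappa_r\Big].$$

1. *If $\gamma\ge\gamma_c$, then $\mathbb E\sum_{r\in R}\|Q_r-P_r\|_1=o(n)$.*
2. *If $\gamma<\gamma_c$, then $\mathbb E\sum_{r\in R,\,r>\sigma}\kappa_r\ge\gamma_c-\gamma-o(n)$.*
3. *If $\gamma L=o(n^2)$, then $\mathbb E\,\#\{r\in R:r\le\sigma\}=o(n)$.*

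*Proof.* We have

$$\partial_s\Phi(y)=\gamma-\mathbb E\Big[\mathbf 1\{I<s\}\sum_{r\in R,\,r>s}\kappa_r\pi_r(y)\Big].$$

If $\gamma\ge\gamma_c$, then $y=0$ is optimal, and (6) gives the first claim.

At a minimizer $y^*$, every partial derivative is nonnegative. Taking the $s$ that attains $\gamma_c$ gives $\mathbb E\sum_{r\in R}\kappa_r(1-\pi_r(y^*))\ge\gamma_c-\gamma$. With (6), this proves the second claim.

Finally, the constant vector $y_s=z/n$ has $\Phi(y)\le(1+n/z)\max_r\kappa_r+\gamma Lz/n$. Since $z>0$ is arbitrary, $\gamma L=o(n^2)$ implies $\min\Phi=o(n)$. The $\kappa_r$ are bounded away from zero (Appendix B.2), so (6) gives the third claim. ∎

Suppose that $L$ and $l$ are both of order $n$, so that the data cover a bounded number of windows. Then $\gamma_c$ is of order $n$. Any weight below a fixed fraction of $\gamma_c$ switches a positive fraction of the rollout. Any *fixed* weight switches all but a vanishing fraction.

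### 4.3. Explicit Solution for Steady Demand

**Assumption 2.** The quantities $m_r=m$ and $v_r=v$ do not depend on $r$ or $n$, and hence neither do $m^\circ$ and $\kappa$. The window has length $n$, and $I$ is uniform on $\{0,\dots,L-n\}$. Moreover,

$$\frac Ln\to\infty,\qquad \frac{\gamma L}{n^2}\to\theta\in[0,\infty),\qquad \mathbb E\sum_{r\in R}\Big(t_r-t_I-\frac{r-I}{n}\Big)^2=o(n).$$

A window thus lasts about one unit of time, and $\gamma_c=\kappa n(n-1)/(2(L-n+1))$ for large $n$.

Set $z^*=0$ if $\theta\ge\kappa/2$, and $z^*=\infty$ if $\theta=0$. Otherwise let $z^*$ be the unique positive solution of

$$\kappa\,\frac{1-(1+z)e^{-z}}{z^2}=\theta. \tag{9}$$

Let $U$ be exponential with rate $z^*$, so that $U=\infty$ if $z^*=0$ and $U=0$ if $z^*=\infty$. Let $N_k(t)$ be the quantity of type $k$ that the rollout demands during $(t_I,t_I+t]$.

**Theorem 3.** *Under Assumptions 1 and 2, let $Q$ be trained and fix a lead time $h\in(0,1)$. The conditional law of $(N_k/n)_{k\le K}$ given $H_I$ converges weakly, in probability and for the uniform norm on $[0,h]$, to the law of*

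$$D_k(t)=m_k\min(t,U)+m_k^\circ\,(t-U)_+,\qquad k=1,\dots,K. \tag{10}$$

*The excess log loss per event satisfies $\mathrm{KL}(P\|Q)/L=O(n/(\gamma L))$, which is $O(1/n)$ if $\theta>0$.*

*Proof.* See Appendix C.

Table 1 evaluates (9) and (10).

**Table 1. Limiting Share of Minority Demand Retained over a Window**

| $\gamma/\gamma_c$ | $\ge1$ | 0.528 | 0.297 | 0.077 | 0.020 |
|---|---|---|---|---|---|
| Switching rate $z^*$ | 0 | 1 | 2 | 5 | 10 |
| Share $(1-e^{-z^*})/z^*$ | 100% | 63% | 43% | 20% | 10% |

Raising an importance score raises $\kappa$ and hence, for $0<\theta<\kappa/2$, raises $z^*$. Declaring a minority resource more important therefore *lowers* its forecast.

The next result shows that the phenomenon occurs within the CNM-TPP architecture. We count the initial hidden state among the parameters and take both recurrences of the network to be of the ReLU form in Zhang et al. (2023).

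**Proposition 1.** *Under Assumptions 1 and 2, suppose that the demands are i.i.d. with independent mark coordinates, and that $n\tau_r$ has a fixed log-normal mixture density with mean one. Consider CNM-TPP networks of any size with at least three hidden units and at least one more mixture component than the truth. The infimum of $J$ over these networks is $\inf_{\mathcal Q}J+o(n)$. Hence Theorems 2 and 3 apply to every network within $o(n)$ of the best value in that class.*

*Proof.* See Appendix D.

## 5. Evaluation of Resource Requests

### 5.1. Requests Based on a Trained Model

Consider the request problem of Zhang et al. (2023) with no initial stock or backlog, and measure time from the request. The agency chooses nonnegative integers $x_k$ with $\sum_kw_kx_k\le W$. The shipment arrives at time $h$ and is distributed first come, first served. Unserved demand for type $k$ waits until $\xi_k>h$.

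A delay $\delta$ costs $e^{\phi}(e^{\alpha_k\delta}-1)$, where $\alpha_k$ is proportional to $c_k$ (the deprivation cost of Holguín-Veras et al. 2013). Serving a unit demanded at time $t\le h$ therefore saves $\beta_ke^{-\alpha_kt}$, where $\beta_k=e^\phi(e^{\alpha_k\xi_k}-e^{\alpha_kh})$.

Let $\zeta_k$ be an independent exponential variable with rate $\alpha_k$, and put $Z_k=N_k(\min(\zeta_k,h))$. If the $i$-th unit is demanded at time $t$, then $\Pr(Z_k\ge i\mid N_k)=e^{-\alpha_kt}\mathbf 1\{t\le h\}$. Summing over $i\le x_k$ shows that the expected saving is

$$G(x)=\sum_k\beta_k\,\mathbb E[\min(x_k,Z_k)\mid H_I]. \tag{11}$$

**Theorem 4.** *In the setting of Theorem 3, let $W=nW_0$, with $W_0$, $w_k$, and the cost parameters fixed. Let $x^{(n)}$ be an optimal request for the trained forecast. Then $x^{(n)}/n$ converges in probability to the set of maximizers of*

$$\bar G(x)=\sum_k\beta_k\,\mathbb E\min\big(x_k,D_k(\min(\zeta_k,h))\big)\quad\text{over }x\ge0,\ \sum_kw_kx_k\le W_0.$$

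*In particular, suppose that marks are binary, $\theta=0$, and*

$$h\sum_kw_km_k\le W_0\le h\sum_{k:\,m_k>1/2}w_k. \tag{12}$$

*Then the true forecast yields a request that serves all but $o(n)$ of the demand. Every trained forecast yields a request with $o(n)$ units of each minority type, whatever its importance. Both statements hold in probability.*

*Proof.* The function $\min(x_k,D_k(\min(\zeta_k,h)))$ is bounded and Lipschitz in the path, and it is 1-Lipschitz in $x_k$. By Theorem 3, $G(nx)/n\to\bar G(x)$ in probability, uniformly on the compact feasible set. Rounding down changes $G/n$ by $O(1/n)$. The first claim follows.

If $\theta=0$, then $D_k=0$ for minority types and $D_k(t)=t$ for the others. Thus $\bar G$ ignores the minority coordinates and is strictly increasing in each other coordinate on $[0,h]$. By the right inequality in (12), any capacity assigned to a minority type could be moved profitably.

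Under the true forecast, (3) and Assumption 2 give the limit $D_k(t)=m_kt$. Then $\bar G$ increases strictly in $x_k$ up to $m_kh$ and is constant afterward. By the left inequality in (12), every maximizer has $x_k\ge m_kh$ for all $k$. ∎

For a minority type and $0<x_k<m_kh$, the marginal value in $\bar G$ is $\beta_k\exp(-(\alpha_k+z^*)x_k/m_k)$. The cost-aware loss thus adds $z^*$ to the rate at which later demands for that type are discounted.

**Example 2.** Let $m=(0.3,0.6,0.6)$, $w=(1,1,1)$, $W_0=1.5h$, $\gamma=1$, and $n\ll L\ll n^2$. Capacity suffices for essentially all demand, yet almost none of type 1 is requested. The deprivation cost of each unserved unit is multiplied by at least $e^{\alpha_1(\xi_1-h)}$, which grows exponentially in $c_1$.

### 5.2. A Replacement Loss

Equation (11) shows which feature of the forecast matters. Assume that $P$ and $Q$ are specified through the end of the lead time. Let $Z_k$ come from the real continuation, and let $\tilde Z_k,\tilde Z_k'$ come from two independent rollouts. Use independent exponential times, and truncate all three variables at $\lfloor W/w_k\rfloor$. Define

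$$\mathcal S(Q)=\sum_k\frac{\beta_k^2}{w_k}\,\mathbb E\Big[|\tilde Z_k-Z_k|-\tfrac12|\tilde Z_k-\tilde Z'_k|\Big].$$

This is the classical ranked probability score (see Gneiting and Raftery 2007), applied to $Z_k$. Gerding et al. (2024) develop related scores for static allocation problems.

**Proposition 2.** *For every $\gamma>0$, $P$ minimizes $\mathcal S(Q)+\gamma\,\mathrm{KL}(P\|Q)$, and every minimizer has $\mathrm{KL}(P\|Q)=0$. The expected excess deprivation cost of a request optimized for any $Q$ is at most $\sqrt{2W(\mathcal S(Q)-\mathcal S(P))}$.*

*Proof.* Put $\Delta_{k,i}=\Pr(\tilde Z_k\ge i\mid H_I)-\Pr(Z_k\ge i\mid H_I)$. Expanding $|Z-Z'|=\sum_{i\ge1}(\mathbf 1\{Z\ge i\}-\mathbf 1\{Z'\ge i\})^2$ gives

$$\mathcal S(Q)-\mathcal S(P)=\mathbb E\sum_{k,i}\beta_k^2\Delta_{k,i}^2/w_k\ge0.$$

This proves the first claim.

Let $x$ and $\tilde x$ be optimal for $P$ and $Q$. By (11) and the optimality of $\tilde x$, the excess cost given $H_I$ is at most $\sum_k\beta_k\sum_i|\Delta_{k,i}|$, where $\min(x_k,\tilde x_k)<i\le\max(x_k,\tilde x_k)$. Apply Cauchy–Schwarz with $\sum_kw_k|x_k-\tilde x_k|\le2W$, and then Jensen's inequality. ∎

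## 6. Discussion and Conclusion

### 6.1. Contributions

We have identified the demand process that the CSD objective selects at high volume. Optimization over all history-dependent models reduces to the convex program (5), which determines the rollouts of every near-optimal model. This yields the critical likelihood weight, the law of the switching time, and the resulting requests.

### 6.2. Implications for Disaster Response Practice

Theorem 3 shows that a forecast can lose a fixed share of minority demand while its excess log loss per event vanishes.

> **Design Principle (DP) 1:** Check the resource mix late in the rollouts, in addition to one-step accuracy.

The threshold need not be remote. As a rough calculation, treat the data of Example 1 as steady, with $n=61$ demands per twelve hours and 6 to 13 such periods of training data. Then $\gamma_c$ ranges from about 1.9 to 0.8. Zhang et al. (2023) use $\gamma=1$.

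> **DP 2:** Keep $\gamma$ above $\gamma_c$ as demand volume grows, or replace CSD with a proper loss such as $\mathcal S$.

### 6.3. Limitations and Future Research

Our results concern near-minimizers of the expected objective. We have run no experiments, and we do not claim that the networks of Zhang et al. (2023) contain a switch. Their reported gains may reflect limited data, misspecification, or early stopping, none of which our asymptotic analysis models. Whether gradient descent finds the switch is open.

Assumption 1 also makes timing errors smaller in order than mark errors. If time is measured so finely that both matter, Theorem 1 still applies, but the limiting process remains to be determined.

## Appendix A. Proof of Lemma 1

For $r\ge S$, the switched event time is the conditional mean of $\tilde t_r$ given the first $S-1$ events. The rollout is independent of the real continuation given $H_I$. Conditional Jensen therefore proves the claim about the time part. It also shows that $g_{S,r}$ is square integrable on $\{S\le r,\ r\in R\}$.

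We now build a model that imitates the switched rollout without knowing $I$. Fix $\eta\in(0,1/2)$ and $\delta\in(0,1)$. Put $g'=\min(g,1/\eta)$. Obtain $\mu'$ by clipping $\mu$ to $[\eta,1-\eta]$ in the binary case, or to $[\eta,1/\eta]$ in the count case. Call index $s$ *flagged* if $\tau_s\in[g'_{s,s},g'_{s,s}+\delta]$. Define $Q'\in\mathcal Q$ at step $r$ as follows.

- If no earlier index is flagged, draw the mark from $Q$. Draw the gap from $Q$ with probability $e^{-y_r}$, and otherwise uniformly from $[g'_{r,r},g'_{r,r}+\delta]$.
- If the first flagged index is $s<r$, draw independent mark coordinates with means $\mu'_{s,r}$. Draw the gap uniformly from $[g'_{s,r},g'_{s,r}+\delta]$ with probability $1-\eta$, and otherwise from the unit exponential law.

**Likelihood.** Let $q_r$ and $q'_r$ be the conditional densities of $Q$ and $Q'$. If no earlier index is flagged, then $\log(p_r/q'_r)\le\log(p_r/q_r)+y_r$. Otherwise,

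$$\log(p_r/q'_r)\le|\log p_r|+C_\eta(1+\tau_r+|a_r|^2),$$

where $C_\eta$ does not depend on $\delta$. Both bounds are integrable. Real gaps have conditional densities, so the probability of a flag in real data tends to zero with $\delta$. Hence

$$\limsup_{\delta\to0}\mathrm{KL}(P\|Q')\le\mathrm{KL}(P\|Q)+\sum_sy_s.$$

**Distance.** Couple the rollout of $Q'$ to follow that of $Q$ until the first flag, with $S$ as the first deliberate flag. An accidental flag, in the real prefix or in the rollout of $Q$, has probability tending to zero with $\delta$.

Given the real sequence, the rollout of $Q$, and $S$, the expected distance of $Q'$ is at most a constant independent of $\delta$ times

$$1+\sum_{r\in R}\big(t_r^2+\tilde t_r^2+|a_r|^2+|\tilde a_r|^2\big).$$

This is integrable because $J(Q)<\infty$. Accidental flags thus contribute $o(1)$ as $\delta\to0$.

Now let $\delta\to0$ and then $\eta\to0$. The gaps from a deliberate flag onward converge in $L^2$ to $g_{S,r}$. The conditional mark losses converge to those for $\mu_{S,r}$, and they are dominated by a constant times $1+|\mu_{S,r}|^2+|a_r|^2$. Hence $\mathrm{CSD}(Q')\to\mathrm{CSD}'$. ∎

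## Appendix B. Proof of Theorem 2

### B.1. Lemma 2

We use the following stability form of the data-processing inequality.

**Lemma 2.** *Let $P,Q$ be probability measures with $\mathrm{KL}(P\|Q)=\Delta<\infty$, and let $P(A^c)\le\delta\le1$. Then*

$$\int_A\Big(\sqrt{dQ}-e^{-\Delta/2}\sqrt{dP}\Big)^2\le Q(A)-e^{-\Delta}+\delta\log(e/\delta).$$

*Proof.* The last term increases in $\delta$, so we may assume $P(A^c)=\delta$. Let $Y$ be $e^\Delta$ times the density with respect to $P$ of the absolutely continuous part of $Q$. Then $\mathbb E_P\log Y=0$ and $\mathbb E_PY\le e^\Delta$. Jensen's inequality gives

$$-\mathbb E_P[\mathbf 1_A\log Y]=\mathbb E_P[\mathbf 1_{A^c}\log Y]\le\delta\big(\Delta+\log(1/\delta)\big).$$

The integral equals $Q(A)+e^{-\Delta}\mathbb E_P[\mathbf 1_A(1-2\sqrt Y)]$. Since $2\sqrt Y\ge2+\log Y$, it is at most

$$Q(A)-e^{-\Delta}+e^{-\Delta}\delta\big(1+\Delta+\log(1/\delta)\big).$$

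Finally, $e^{-\Delta}(1+\Delta)\le1$. ∎

### B.2. Preliminary Estimates

The function $f_r$ is convex and $P\in\mathcal Q$, so $v_r=\mathbb E_Pf_r(\lambda_r)\ge f_r(m_r)$. In the count case this gives $\kappa_r\ge\sum_k\min(m_{r,k},1/2)^2\log c_k$. In the binary case we have (2). By Assumption 1, the $\kappa_r$ are therefore bounded above and bounded away from zero.

There is also a constant $b_0>0$ such that

$$f_r(\lambda)\ge v_r^\circ+b_0|\lambda-m_r^\circ|^2. \tag{13}$$

Indeed, apart from the factor $\log c_k$, the excess in coordinate $k$ equals $|1-2m_{r,k}|\,|\lambda_k-m^\circ_{r,k}|$ in the binary case. It is at least $(\lambda_k-m^\circ_{r,k})^2$ in the count case.

Conditional independence given $H_I$ yields $\mathrm{CSD}(Q)=V+T(Q)+M(Q)$, where $V$ does not depend on $Q$ and

$$T(Q)=C\,\mathbb E\sum_{r\in R}(\tilde t_r-\mathbb E[t_r\mid H_I])^2,\qquad M(Q)=\mathbb E\sum_{r\in R}\|\tilde a_r-\mathbb E[a_r\mid H_I]\|^2.$$

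Assumption 1 gives $T(P)=o(n)$. Put $M_0(Q)=\mathbb E\sum_{r\in R}\|\tilde a_r-m_r\|^2$. By Minkowski's inequality and Assumption 1, $|\sqrt M-\sqrt{M_0}|=o(\sqrt n)$ uniformly over all rollouts. Thus $M=M_0+o(n)$ whenever either is $O(n)$.

With $V^\circ=V+\mathbb E\sum_{r\in R}v_r^\circ$, we obtain $J(P)=V^\circ+\Phi(0)+o(n)$.

### B.3. Upper Bound

Apply Lemma 1 with $Q=P$, $\mu_{s,r}=m_r^\circ$, and a minimizer $y^*$ of $\Phi$. The switched rollout has $T\le T(P)$ and $M_0=\mathbb E\sum_{r\in R}[v_r^\circ+\kappa_r\pi_r(y^*)]$. Hence

$$\inf_{\mathcal Q}J\le V^\circ+\min\Phi+o(n). \tag{14}$$

### B.4. Lower Bound and Structure

Let $Q$ be trained. Since $\min\Phi\le\Phi(0)=O(n)$, inequality (14) gives

$$M_0(Q)=O(n),\qquad\gamma\,\mathrm{KL}(P\|Q)=O(n). \tag{15}$$

Put $d_s=\mathbb E_P\log(p_s/q_s)\ge0$. By the chain rule, $\mathrm{KL}(P\|Q)=\sum_sd_s$ and $\exp(-\mathrm{KL}(P_r\|Q_r))=\pi_r(d)$.

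Fix the window. The event $\{\sigma\ge r\}$ depends only on the first $r-1$ events, and its $P_r$-probability is at least $1-\delta_n$. Lemma 2 gives

$$Q_r(\sigma\ge r)\ge\pi_r(d)+\rho_r^2-\delta_n\log(e/\delta_n), \tag{16}$$

where $\rho_r^2=\int_{\{\sigma\ge r\}}\big(\sqrt{dQ_r}-\sqrt{\pi_r(d)\,dP_r}\big)^2$.

We split the mark loss at $\sigma$. By the definition of $\sigma$, every rollout satisfies

$$\sum_{r\in R,\,r\le\sigma}\|\tilde a_r-m_r\|^2\ge\sum_{r\in R,\,r\le\sigma}v_r-\delta_nn-\max_rv_r.$$

The event $\{r>\sigma\}$ is known before step $r$. On this event, the loss at step $r$ has the same expectation as $f_r(\lambda_r)$, to which (13) applies. Combining these bounds with (16) gives

$$J(Q)\ge V^\circ+\Phi(d)+T(Q)+\mathbb E\sum_{r\in R}\kappa_r\rho_r^2+b_0\,\mathbb E\!\!\sum_{r\in R,\,r>\sigma}\!\!|\lambda_r-m_r^\circ|^2-o(n). \tag{17}$$

Comparing (14) and (17) proves the formula for $\inf J$, together with (7) and (8). It also gives $\mathbb E\sum_{r\in R}\rho_r^2=o(n)$ and $\Phi(d)\le\min\Phi+o(n)$.

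Both $d$ and $y$ are thus within $o(n)$ of optimal, and so

$$\mathbb E\sum_{r\in R}\kappa_r\Big(\sqrt{\pi_r(d)}-\sqrt{\pi_r(y)}\Big)^2=\Phi(d)+\Phi(y)-2\Phi\Big(\frac{d+y}2\Big)=o(n).$$

By Cauchy–Schwarz and the triangle inequality, the $r$-th summand of (6) is at most

$$2\rho_r+\delta_n+2\Big|\sqrt{\pi_r(d)}-\sqrt{\pi_r(y)}\Big|.$$

Since $l\le n$, another application of Cauchy–Schwarz proves (6). ∎

## Appendix C. Proof of Theorem 3

The likelihood statement is (15). We prove the limit (10) in three steps.

**Switching time.** Let $F_\theta(z)=\kappa\int_0^1e^{-zu}du+\theta z$. For $\theta>0$, this strictly convex function is minimized on $[0,\infty)$ at $z^*$.

Given $y$, put $z=n\sum_sy_s/(L-n+1)$ and $\theta_n=\gamma(L-n+1)/n^2$, so that $\theta_n\to\theta$. Since $I$ is uniform, $\mathbb E\sum_{s=I+1}^{I+j-1}y_s\le z(j-1)/n$. Jensen's inequality gives

$$\Phi(y)\ge\kappa\sum_{j=1}^ne^{-z(j-1)/n}+n\theta_nz\ge nF_{\theta_n}(z).$$

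Conversely, for fixed $z$, the constant vector $y_s=z/n$ has $\Phi(y)=nF_\theta(z)+o(n)$. For $\theta>0$ we have $F_{\theta_n}\ge\min(1,\theta_n/\theta)F_\theta$, and for $\theta=0$ we have $\inf F_0=0$. In both cases,

$$\min\Phi=n\inf_zF_\theta(z)+o(n). \tag{18}$$

Suppose $\theta>0$. Use $y_s=z^*/n$ in (6), and take marginals on $H_I$. This gives

$$\frac1n\sum_{j=1}^n\mathbb E\Big|\Pr(\sigma\ge I+j\mid H_I)-e^{-z^*(j-1)/n}\Big|\to0.$$

Hence the conditional law of $U_n=\min((\sigma-I)/n,1)$ converges in probability to the law of $\min(U,1)$. For $\theta=0$, the same conclusion follows from part 3 of Corollary 1.

**Marks.** We claim that, in probability,

$$\sup_{0\le u\le1}\Big|\frac1n\sum_{1\le j\le un}\tilde a_{I+j}-m\min(u,U_n)-m^\circ(u-U_n)_+\Big|\to0. \tag{19}$$

Before $\sigma$, the error is at most $\delta_n+O(1/n)$. The single mark at $\sigma$ has second moment $O(n)$ by (15), so it is negligible after division by $n$.

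After $\sigma$, write $\tilde a_r-m^\circ=(\tilde a_r-\lambda_r)+(\lambda_r-m^\circ)$. By (7) and Cauchy–Schwarz, the second terms have total expected norm $o(n)$. The first terms are martingale differences. Their total variance is at most $\mathbb E\sum_{r\in R}\sum_k\lambda_{r,k}$, which is $O(n)$ by (15). Doob's inequality now proves (19).

**Clock time.** By (8) and Assumption 2,

$$\frac1n\,\mathbb E\sum_{j=1}^n\Big(\tilde t_{I+j}-t_I-\frac jn\Big)^2\to0.$$

Fix $u_0\in(h,1)$. The times increase, so a deviation of fixed size at some $j\le u_0n$ forces a deviation of half that size at a fixed fraction of the indices. Therefore $\max_{j\le u_0n}|\tilde t_{I+j}-t_I-j/n|\to0$ in probability.

The number of events up to time $t$, divided by $n$, thus tends to $t$ uniformly on $[0,h]$. Substituting this in (19) shows that $N/n$ is uniformly close, in probability, to the path (10) with $U_n$ in place of $U$. This path is a Lipschitz function of the switching time, so the first step completes the proof. ∎

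## Appendix D. Proof of Proposition 1

By (14), (17), and (18), $\inf_{\mathcal Q}J=V^\circ+n\inf_{z>0}F_\theta(z)+o(n)$. It suffices to attain $V^\circ+nF_\theta(z)+o(n)$ for each fixed $z>0$.

Let $\vartheta$ be the coordinatewise logit in the binary case and the logarithm in the count case. Let $m'$ be $m^\circ$ clipped at level $\eta$, as in Appendix A. Use three ReLU units, started from $(1,0,1)$:

$$u^{(1)}_r=1,\qquad u^{(2)}_r=(1-n\tau_r/\delta)_+,\qquad u^{(3)}_r=\big(u^{(3)}_{r-1}-2u^{(2)}_{r-1}\big)_+.$$

Let the recurrence over resource types copy this state. Give mark $r+1$ the natural parameter

$$u^{(1)}_r\,\vartheta(m')+u^{(3)}_r\big(\vartheta(m)-\vartheta(m')\big),$$

which is linear in the state, as CNM-TPP requires.

Draw $n\tau_r$ independently of the history. With probability $e^{-z/n}$, use the true mixture. Otherwise, use a log-normal component with log-mean $2\log\delta$ and log-variance one. Additional hidden units can be left idle, and additional components can duplicate existing ones.

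Fix $n$ and $\eta$, and let $\delta\to0$. With probability tending to one, all real gaps satisfy $n\tau_r\ge\delta$. On that event $u^{(3)}\equiv1$, and each log likelihood ratio is at most $z/n$. Otherwise $u^{(3)}\in[0,1]$, and each ratio is at most $z/n+C_\eta(1+|a_r|)$. Hence $\limsup_{\delta\to0}\mathrm{KL}(P\|Q)\le Lz/n$.

In a rollout, with probability tending to one, draws from the true mixture exceed $\delta$ and draws from the extra component fall below $\delta/2$. If the first extra draw occurs at step $s$, then $u^{(3)}$ is zero from step $s+1$ onward. The marks have means $m$ through step $s+1$ and means $m'$ afterward. Consequently,

$$M_0\to\sum_{j=1}^n\Big[e^{-z(j-2)_+/n}\,v+\big(1-e^{-z(j-2)_+/n}\big)f(m')\Big],$$

where $f$ is the common function $f_r$.

In the same limit, the gaps are i.i.d. with mean $e^{-z/n}/n$ and variance $O(n^{-2})$, so $T=O(1)$. Choose $\eta\to0$ as $n\to\infty$, and then choose $\delta$ sufficiently small for each $n$. This gives $J\le V^\circ+nF_\theta(z)+o(n)$. ∎
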